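# A Sharp Detector Threshold for Fault Estimation with Commuting Observables in Linear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** A fault in a linear quantum system can be compensated using an estimator that tracks the fault together with some commuting observables. This note asks how many homodyne detectors such an estimator needs. The plant has $N$ modes and $m$ fields, all monitored without loss. It is subject to $r\le\min(m,N)$ faults of bounded size and rate, and its inputs may be in any frequency-independent Gaussian state. We show that an estimator decoupled from the unestimated observables exists exactly when squeezing can remove the noise of some stable linear filter that is asymptotically unbiased for constant faults. We then find the exact condition on $(N,m,r)$ under which an open set of plants admits arbitrarily small estimation error. For prescribed detectors and $m\ge 3r-1$, it is $m(m+1)\ge r(2N+r+1)$. Below the threshold, almost every plant has a positive error floor that no such input state, nonlinear estimator or measurement feedback can remove. The threshold for freely chosen detectors is also determined.

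**Index Terms—** Linear quantum stochastic system, fault-tolerant control, reduced-order estimator, back-action evasion.

## I. Introduction

Fluctuating fields and malfunctioning components introduce classical fault signals into quantum control systems. For linear quantum stochastic systems [2], [3], Wang and Dong [1] proposed to estimate the fault from a homodyne record and to cancel it by feedback. Their estimator has a distinctive feature: besides the fault, it tracks only mutually commuting observables, hence at most half of the plant variables. The remaining observables enter its error equation through a coupling matrix $E$. The gains are sought numerically, for an error bound $\gamma$ that should be close to zero.

This raises a structural question. How many detectors does it take for commuting observables to support an estimator with $E=0$, and for $\gamma$ to be made arbitrarily small? The vacuum inputs of [1] always leave a positive error, so we allow squeezed inputs.

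The question turns out to concern back-action evasion. Tsang and Caves [4] obtained evasion from dynamically closed sets of commuting observables. Yamamoto [5] proved no-go theorems for measurement feedback, and Yokotera and Yamamoto [6] designed coherent controllers by geometric control theory. Structural conditions for a quadrature transfer block to vanish were given in [7], [8], and input observers for linear quantum systems were studied in [9]. For two oscillators of opposite mass, Khalili and Polzik [10] and Zeuthen, Polzik and Khalili [11] showed that entangled probes cancel quantum noise, even at unequal frequencies. These works treat given structures rather than the number of detectors a multimode plant requires.

The closest mathematical result we know is due to Helmke, Rosenthal and Wang [12, Lemmas 3.10 and 3.11]. They call an $m\times m$ Hamiltonian transfer function of McMillan degree $2N$ degenerate if some *complex* Lagrangian feedback makes its characteristic polynomial vanish identically. They show that this always happens if $2N<m(m+1)$, and that it generically fails at equality. This is the complex counterpart of our count for one fault and prescribed detectors. Fault estimation requires real solutions, a rank drop of arbitrary size $r$, and control of the estimation error.

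We assume that all $m$ fields are monitored without loss, that their Gaussian state is frequency independent, and that $r\le\min(m,N)$. Put $\nu=1$ if the detectors are prescribed and $\nu=2$ if the designer may choose them. We determine the threshold for all such $N,m,r$. For $m\ge3r-1$ it reads

$$\nu\, m(m+1)\ \ge\ r(2N+r+1).\tag{1}$$

When the threshold is met, estimators of the form in [1] reach every error bound on an open set of plants. When it is not, almost every plant has a positive error floor, whatever causal scheme processes the record. For fixed $r$, about $\sqrt{2rN/\nu}$ detectors are therefore needed unless the plant is fine-tuned. With prescribed detectors, exactly $N+r$ are needed for almost *every* plant to succeed.

Section II fixes notation and Section III formulates the problem. Section IV contains the main results. Section V gives a design procedure and an example, and Section VI concludes.

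## II. Preliminaries

### A. Notation

We write $\mathrm i=\sqrt{-1}$ and $J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix}$. The real symmetric $k\times k$ matrices are denoted by $\mathbb S^k$. For integers $a$ and $k\ge0$, put $a_+=\max(a,0)$ and

$$\tau(a)=\tfrac12a_+(a_++1),\qquad \sigma_k(a)=\sum_{i=0}^{k-1}(a-i)_+=\tau(a)-\tau(a-k).$$

The rank of a rational matrix is its rank over $\mathbb R(s)$. A subspace is *isotropic* for a bilinear form if the form vanishes on it. A maximal isotropic subspace of a symplectic space is *Lagrangian*.

We use the fibre dimension theorem [13] and the following standard dimensions over $\mathbb C$.

- In a symplectic space of dimension $2k$, the Lagrangian subspaces containing a given $t$-dimensional isotropic subspace form a variety of dimension $\tau(k-t)$.
- For a nondegenerate symmetric form on $\mathbb C^\rho$ and $2t\le\rho$, the $t$-dimensional isotropic subspaces form a variety of dimension $t(\rho-t)-\tau(t)$.
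- For such a form on $\mathbb C^{2\rho}$, the $\rho$-dimensional isotropic subspaces containing a given $t$-dimensional one form a variety of dimension $\tau(\rho-t-1)$.

### B. Linear quantum stochastic systems and physical realizability

A system of $N$ oscillators coupled to $m$ fields obeys

$$dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+dw.\tag{2}$$

Here $x=[q_1,\dots,q_N,p_1,\dots,p_N]^T$, $[x,x^T]=2\mathrm i\Theta$ and $dw\,dw^T=(W+\mathrm i\Theta_w)dt$, with $\Theta=J_N$ and $\Theta_w=J_m$. Physical realizability [2] means that $A\Theta+\Theta A^T+B\Theta_wB^T=0$ and $B\Theta_w=-\Theta C^T$. Equivalently,

$$B=\Theta C^T\Theta_w,\qquad A=\Theta R+\tfrac12BC,\tag{3}$$

where $R\in\mathbb S^{2N}$ is the matrix of the Hamiltonian.

Homodyne detection produces $y_m=Gy$, where $G$ is $m\times2m$, has rank $m$, and satisfies $G\Theta_wG^T=0$. Only the row space of $G$ matters, so we may normalize $GG^T=I$. Let $\mathcal G$ be the compact set of these normalized matrices.

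Expanding the left side below and using physical realizability gives, for all matrices $v,v',\ell,\ell'$ of suitable sizes,

$$(vB+\ell G)\Theta_w(v'B+\ell'G)^T=-(vA+\ell GC)\Theta v'^T-v\Theta(v'A+\ell'GC)^T.\tag{4}$$

Complete $G$ to a symplectic matrix $\begin{bmatrix}G\\G'\end{bmatrix}$, and put $C_1=GC$ and $C_2=G'C$. Then $C^T\Theta_wC=C_1^TC_2-C_2^TC_1$, so

$$A=\Theta R_G-\Theta C_2^TGC,\qquad R_G=R+\tfrac12(C_1^TC_2+C_2^TC_1).\tag{5}$$

This identity also holds for complex data.

A covariance $W\in\mathbb S^{2m}$ is *admissible* if $W+\mathrm i\Theta_w\ge0$. The vacuum is $W=I$. For $Q\in\mathcal G$ and $0<\epsilon\le1$, the squeezed covariance

$$W_\epsilon=\epsilon^{-1}Q^TQ+\epsilon(I-Q^TQ)\tag{6}$$

is admissible.

Moreover, **every admissible $W$ satisfies $W\ge Q^TQ$ for some $Q\in\mathcal G$.** Indeed, the Williamson and Euler decompositions [14] give $W\ge O^T\mathrm{diag}(D,D^{-1})O$, with $O$ orthogonal symplectic and $D\ge I_m$ diagonal. Take for $Q$ the first $m$ rows of $O$.

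## III. Model Description and Problem Formulation

Consider the plant

$$dx=(Ax+B_uu+B_ff)\,dt+B\,dw,\qquad dy_m=GCx\,dt+G\,dw,\tag{7}$$

with a classical control $u$ and an unknown fault $f(t)\in\mathbb R^r$. We identify a plant with the triple $(R,C,B_f)$, and $B_u$ is arbitrary. The terms "open" and "almost every" refer to the Euclidean space of these triples.

**Assumption 1.** We have $1\le r\le\min(m,N)$. The fault satisfies $\|f\|\le\alpha$ and $\|\dot f\|\le\beta$ for given $\alpha,\beta>0$. The fields are in a zero-mean Gaussian state with constant admissible covariance $W$. The initial plant state is Gaussian and independent of the fields.

Throughout, we write

$$\mu=m-r,\qquad j=(N-\mu)_+ .$$

For $\nu=1$, the only *allowed* detector matrix is a prescribed $G\in\mathcal G$. For $\nu=2$, every constant $G\in\mathcal G$ is allowed.

Let $V\in\mathbb R^{n_o\times2N}$ have full row rank and satisfy $V\Theta V^T=0$. The components of $x_o=Vx$ then commute, and $n_o\le N$. Put $\xi=\begin{bmatrix}x_o\\f\end{bmatrix}$, $\bar V=\begin{bmatrix}V\\0\end{bmatrix}$ and $B_h=\begin{bmatrix}0\\I_r\end{bmatrix}$.

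**Definition 1.** A *commutative estimator* consists of such a $V$ and a filter

$$d\hat\xi=A_e\hat\xi\,dt+\bar VB_uu\,dt+L\,dy_m,\tag{8}$$

where $A_e$ is Hurwitz and

$$\bar VA-LGC=A_e\bar V,\qquad A_eB_h=\bar VB_f.\tag{9}$$

These are Luenberger's observer equations [15]. They describe the estimator of [1] with $E=0$, except that $x_o$ may consist of arbitrary linear combinations of the plant variables. The error $e=\xi-\hat\xi$ obeys

$$de=A_ee\,dt+B_h\dot f\,dt+B_e\,dw,\qquad B_e=\bar VB-LG.\tag{10}$$

For lower bounds we admit a much larger class. By linearity, $y_m$ equals the record $y_m^0$ of the plant with $u=0$, plus a known functional of $u$. A *causal scheme* produces $u(t)$ and $\hat f(t)$ as arbitrary measurable functionals of the past record. We require only that the loop be well posed, meaning that $y_m$ is a measurable function of $y_m^0$. Estimators with $E\ne0$, full-order filters and nonlinear schemes are all included.

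**Definition 2.** A plant is *resolvable* if, for each $\gamma>0$, some allowed $G$, admissible $W$ and commutative estimator give

$$\sup_f\ \limsup_{t\to\infty}\ \langle e(t)^Te(t)\rangle\le\gamma .$$

A plant is *obstructed* if no allowed $G$ admits a commutative estimator and, in addition, there is $\gamma_0>0$ such that

$$\sup_f\ \limsup_{t\to\infty}\ \langle\|f(t)-\hat f(t)\|^2\rangle\ge\gamma_0$$

for every allowed $G$, admissible $W$ and causal scheme. The suprema are over the faults of Assumption 1.

**Problem 1.** For which $(N,m,r)$ is an open set of plants resolvable?

## IV. Main Results

Theorem 1 characterizes the existence of a commutative estimator, and Theorem 2 solves Problem 1. We first give two definitions and five lemmas.

**Definition 3.** A *reduced model* consists of a full-row-rank $V$ with $V\Theta V^T=0$ and matrices $A_o,C_o,L_1,L_2$ satisfying

$$VA=A_oV+L_1GC,\qquad C_oV=L_2GC.\tag{11}$$

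It is *minimum phase* if $C_oVB_f$ is square and invertible, and all zeros of $\det\begin{bmatrix}sI-A_o&VB_f\\C_o&0\end{bmatrix}$ have negative real part.

Given a reduced model and any gain $\Lambda$, the matrices

$$A_e=\begin{bmatrix}A_o&VB_f\\0&0\end{bmatrix}-\Lambda[C_o\ \ 0],\qquad L=\begin{bmatrix}L_1\\0\end{bmatrix}+\Lambda L_2\tag{12}$$

satisfy (9).

**Definition 4.** Let $\Gamma(s)=I+C(sI-A)^{-1}B$. A pair $(G,Q)\in\mathcal G\times\mathcal G$ is *evading* if

$$\operatorname{rank}\,G\Gamma(s)Q^T\le\mu.\tag{13}$$

Thus $r$ independent filtered combinations of the record are free of the quadratures $Qw$ at all frequencies.

**Lemma 1.**

(a) For each commutative estimator there is $Q\in\mathcal G$ with $B_eQ^T=0$. For this $Q$, we have $B_eW_\epsilon B_e^T=\epsilon B_eB_e^T$.

(b) A plant with a minimum-phase reduced model for an allowed $G$ is resolvable. With inputs of the form (6), an error bound $O(\epsilon^{2/5})$ is attained.

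*Proof:* (a) By (4) and (9),

$$B_e\Theta_wB_e^T=-A_e\bar V\Theta\bar V^T-\bar V\Theta\bar V^TA_e^T=0 .$$

The rows of $B_e$ therefore lie in the row space of some $Q_0\in\mathcal G$. Take $Q=Q_0\Theta_w$.

(b) We use the usual high-gain construction. Multiply $C_o$ and $L_2$ on the left so that $C_oVB_f=I$. Then choose coordinates for $x_o$ in which $C_o=[I\ \ 0]$ and $VB_f=[I\ \ 0]^T$. The block $A_{22}$ of $A_o$ is Hurwitz, because its eigenvalues are the zeros.

For $\kappa\ge1$, let $\Lambda$ have block rows $A_{11}+2\kappa I$, $A_{21}$ and $\kappa^2I$. Writing $e=(e_1,e_2,e_f)$, equation (10) becomes

$$de_2=A_{22}e_2\,dt+O(1)\,dw,$$

$$d\begin{bmatrix}\kappa e_1\\e_f\end{bmatrix}=\kappa\begin{bmatrix}-2I&I\\-I&0\end{bmatrix}\begin{bmatrix}\kappa e_1\\e_f\end{bmatrix}dt+\begin{bmatrix}\kappa A_{12}e_2\\\dot f\end{bmatrix}dt+O(\kappa^2)\,dw .$$

Hence $A_e$ is Hurwitz. By (a), we may compute second moments as if $w$ had covariance $\epsilon I$. The limiting mean square of $e_2$ is $O(\epsilon)$. The second system decays at a rate proportional to $\kappa$, so its three inputs contribute $O(\epsilon)$, $O(\beta^2\kappa^{-2})$ and $O(\epsilon\kappa^3)$ to the limiting mean square. Take $\kappa=\epsilon^{-1/5}$. ∎

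The next lemma adapts the polynomial description of controllability subspaces from geometric control theory [16]. On row vectors, use the form $\omega(v,v')=v\Theta v'^T$, and let $\perp$ denote orthogonality for $\omega$.

Given $G,Q\in\mathcal G$, let $\mathcal M$ be the row space of $GC$. Let $\mathcal N$ be the $\mathbb R[s]$-module of pairs of polynomial rows $(v,\ell)$ with

$$sv=vA+\ell GC,\qquad (vB+\ell G)Q^T=0.\tag{14}$$

Let $\mathcal S$ be the span of all coefficients of all the $v$ that occur.

**Lemma 2.** The subspace $\mathcal S$ is isotropic, and $\mathcal SA\subset\mathcal S+\mathcal M$. If $(G,Q)$ is evading, then $\dim(\mathcal S+\mathcal M)\le\dim\mathcal S+\mu$.

*Proof:* The rows annihilated by $Q^T$ form the row space of $Q\Theta_w$, which is isotropic for $\Theta_w$. Apply (4) to two elements of $\mathcal N$, evaluated at independent variables $s$ and $t$. This gives $(s+t)\,v(s)\Theta v'(t)^T=0$, so $\mathcal S$ is isotropic.

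Comparing coefficients in (14) gives $v_{i-1}=v_iA+\ell_iGC$, where $v_{-1}=0$. This proves the inclusion. It also shows that the leading coefficient $\ell_k$ of $\ell$ satisfies $\ell_kGC\in\mathcal S$, because $v$ has lower degree than $\ell$.

Under (13), the matrix $G\Gamma Q^T$ has $r$ independent left null vectors. Clearing denominators gives $r$ elements of $\mathcal N$ with independent rows $\ell$. Polynomial row reduction stays within $\mathcal N$ and makes their leading coefficients independent. Hence $(\mathcal S+\mathcal M)/\mathcal S$ has dimension at most $m-r$. ∎

**Lemma 3.** If no pair $(G,Q)$ with $G$ allowed is evading, then the lower bound of Definition 2 holds for some $\gamma_0>0$.

*Proof:* We first find a fault pulse that the noise $Qw$ can imitate, with constants uniform in $(G,Q)$.

Each pair has a compact neighbourhood on which a fixed set of $\mu+1$ columns of $G\Gamma Q^T$ is independent. Let $Q_1^T$ consist of the corresponding columns of $Q^T$. The pencil

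$$\begin{bmatrix}A-sI&BQ_1^T&B_f\\GC&GQ_1^T&0\end{bmatrix}$$

has $2N+m$ rows and $2N+m+1$ columns. Counting coefficients shows that it has a nonzero polynomial null vector of degree at most $2N+m$. The last block of such a vector cannot vanish, because $G\Gamma Q_1^T$ has independent columns.

Normalize the coefficients of the null vector to unit length. Replace $s$ by $d/dt$, and apply the result to a fixed nonzero smooth function supported in $(0,1)$. The last block remains nonzero, since a nontrivial homogeneous differential equation with constant coefficients has no nonzero compactly supported solution.

The set of all pairs in the neighbourhood, together with their normalized null vectors, is compact. Finitely many neighbourhoods cover the allowed pairs. After a common rescaling, there is therefore $c>0$ with the following property. For every allowed pair there are smooth $x_*,a_*,f_*$ supported in $(0,1)$, and a time $t_0\in(0,1)$, such that

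$$\dot x_*=Ax_*+BQ^Ta_*+B_ff_*,\qquad GCx_*+GQ^Ta_*=0,$$

$$\|f_*\|\le\alpha,\qquad\|\dot f_*\|\le\beta,\qquad\textstyle\int\|a_*\|^2dt\le1,\qquad\|f_*(t_0)\|\ge c .$$

Now fix $G$, $W$ and a causal scheme, and choose $Q$ with $W\ge Q^TQ$. The commutative Gaussian process $y_m^0$ has the law of the record of the classical system (7) with $u=0$ and $w=Q^Tw'+w''$. Here $w'$ and $w''$ are independent Wiener processes with covariances $I$ and $W-Q^TQ$.

Take independent uniform signs $\theta_k$ and the fault $f(t)=\sum_{k\ge0}\theta_kf_*(t-k)$, which satisfies Assumption 1. Subtracting $\sum_k\theta_kx_*(t-k)$ from $x$ shows that $y_m^0$, and hence $\hat f$, is a function of $x(0)$, $w''$ and the process

$$d\tilde w=dw'-\sum_k\theta_ka_*(t-k)\,dt .$$

These data depend on $\theta_k$ only through a Gaussian shift of norm at most one. Any guess of $\theta_k$ is thus wrong with probability at least $\Pr\{N(0,1)>1\}>0.15$.

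Guess the sign for which $\pm f_*(t_0)$ is nearer to $\hat f(k+t_0)$. A wrong guess entails a squared error of at least $c^2$. Averaged over the signs, the mean square error at each time $k+t_0$ is therefore at least $0.15c^2$.

We may project $\hat f$ onto the ball of radius $\alpha$, which only reduces the error and makes it bounded. The reverse Fatou lemma then gives the claim with $\gamma_0=0.15c^2$. ∎

**Lemma 4.** Let $j\ge1$ and let $(G,Q)$ be evading. Then there are subspaces $\mathcal T\subset\mathcal L\subset\mathbb C^{2N}$, with $\mathcal L$ Lagrangian, such that

$$\dim\mathcal T=j,\qquad A\mathcal T\subset\mathcal L,\qquad C\mathcal T\subset\ker G.\tag{15}$$

*Proof:* Put $H=\Theta R_G$. By (5), $vA-vH\in\mathcal M$ for every $v$. Also, $\omega(vH,v')=-\omega(v,v'H)$.

Complexifying Lemma 2 gives an isotropic $\mathcal S$ and a subspace $\mathcal S'$ with

$$\mathcal S+\mathcal SH+\mathcal M\subset\mathcal S',\qquad \dim\mathcal S'\le\dim\mathcal S+\mu .$$

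Suppose that $\dim\mathcal S<N$. We find $v\in\mathcal S^\perp\setminus\mathcal S$ such that $v$ and $vH$ are dependent modulo $\mathcal S'$. Adjoining $v$ to $\mathcal S$, and $v,vH$ to $\mathcal S'$, then preserves all these properties.

If $\mathcal S'\cap\mathcal S^\perp\ne\mathcal S$, choose $v$ in this intersection and outside $\mathcal S$.

Otherwise, let $z\in\mathcal S\cap\mathcal S'^\perp$. Then $zH\in\mathcal S'$ and $\omega(zH,\mathcal S)=-\omega(z,\mathcal SH)=0$, so $zH\in\mathcal S$. Consequently $\omega(vH,z)=0$ for all $v\in\mathcal S^\perp$, which means that

$$\mathcal S^\perp H\subset(\mathcal S\cap\mathcal S'^\perp)^\perp=\mathcal S^\perp+\mathcal S' .$$

Thus $H$ induces an endomorphism of the nonzero space $\mathcal S^\perp/\mathcal S\cong(\mathcal S^\perp+\mathcal S')/\mathcal S'$. Let $v$ represent an eigenvector.

Repeat until $\dim\mathcal S=N$, and enlarge $\mathcal S'$ to dimension $N+\mu$. Let $\mathcal L$ and $\mathcal T$ be the spaces of columns annihilated by $\mathcal S$ and $\mathcal S'$, respectively. They satisfy (15). ∎

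The threshold condition is

$$\boxed{\,rj\ \le\ \sigma_j(\mu)+(\nu-1)\,\sigma_j(m).\,}\tag{16}$$

The following lemma is the main step in proving its sufficiency.

**Lemma 5.** Suppose that $j\ge1$ and (16) holds. Then there are real matrices $A_0,B_0,B_1,C_0$, of sizes $N\times N$, $N\times\mu$, $N\times m$ and $r\times N$, with the following properties. The pair $(C_0,A_0)$ is observable, $\operatorname{rank}C_0=r$, and the linear map

$$(Z,X,P,Y)\mapsto\Big(A_0Z+ZA_0^T+B_0XB_0^T+B_1YB_1^T,\ \ C_0Z+PB_0^T+[I_r\ \ 0]YB_1^T\Big)\tag{17}$$

is onto $\mathbb S^N\times\mathbb R^{r\times N}$. Here $Z\in\mathbb S^N$, $X\in\mathbb S^\mu$, $P\in\mathbb R^{r\times\mu}$ and $Y\in\mathbb S^m$, with $Y=0$ imposed if $\nu=1$.

*Proof: Step 1: reformulation.* Write $N=n_1+\dots+n_r$ with positive integers that differ by at most one. Label the standard basis of $\mathbb C^{N+r}$ as $g_{a,i}$, for $1\le a\le r$ and $0\le i\le n_a$, listing the vectors $g_{a,n_a}$ last.

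The matrix $E_0=\begin{bmatrix}I_N\\0\end{bmatrix}$ has the columns $g_{a,i}$ with $i<n_a$. Let $E_1=\begin{bmatrix}A_0\\C_0\end{bmatrix}$ have the corresponding columns $g_{a,i+1}$. Then $A_0$ shifts along $r$ chains and $C_0$ reads their ends. Hence the pair is observable and $\operatorname{rank}C_0=r$.

We will show that, for generic $(N+r)\times m$ matrices $U_1,\dots,U_\nu$, the map

$$(Z,X_1,\dots,X_\nu)\mapsto E_1ZE_0^T+E_0ZE_1^T+\sum_{h=1}^\nu U_hX_hU_h^T\tag{18}$$

on symmetric arguments is onto the symmetric matrices. The annihilator of its range consists of the symmetric $\Omega$ with

$$E_0^T\Omega E_1+E_1^T\Omega E_0=0,\qquad U_h^T\Omega U_h=0\quad(1\le h\le\nu).\tag{19}$$

For $1\le\rho\le N+r$, let $\mathcal H_\rho$ be the set of complex symmetric $\Omega$ of rank $\rho$ that satisfy the first equation. For every integer $\rho\ge0$, put

$$\delta(\rho)=\sum_{l=0}^{\rho-1}\min\{r,(N+r-l)_+\}.$$

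For $\rho\le N+r$, this equals $r\rho-\tau(\rho-N-1)$.

*Step 2: $\dim\mathcal H_\rho\le\delta(\rho)$.* Write $\Omega=\pi^T\pi$, with $\pi$ of size $\rho\times(N+r)$ and rank $\rho$. For each $\Omega$, the factors $\pi$ form a free orbit of $O(\rho,\mathbb C)$, of dimension $\tau(\rho-1)$. Put $z_{a,i}=\pi g_{a,i}$.

The first equation of (19) says that the $N$ vectors $(z_{a,i},z_{a,i+1})$ span an isotropic subspace of $\mathbb C^{2\rho}$ for the symmetric form

$$\langle(z,z'),(y,y')\rangle=z^Ty'+z'^Ty .$$

The $\rho$-dimensional isotropic subspaces $\mathcal D$ containing them form a family of dimension at least $\tau(\rho-N-1)$.

Now fix $\mathcal D=\ker[D_0\ \ D_1]$, where $[D_0\ \ D_1]$ has full row rank $\rho$. The condition on $\pi$ consists of the $\rho N$ scalar equations

$$D_0z_{a,i}+D_1z_{a,i+1}=0\qquad(0\le i<n_a).$$

We claim that they are independent whenever they have a solution $\pi$ of rank $\rho$.

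Different chains involve different unknowns, so it suffices to consider a dependency within one chain $a$. It is given by rows $\lambda_0,\dots,\lambda_{n_a-1}$ with $\lambda_iD_0+\lambda_{i-1}D_1=0$ for $0\le i\le n_a$, where $\lambda_{-1}=\lambda_{n_a}=0$. Put $\eta_i=\lambda_iD_0=-\lambda_{i-1}D_1$, so that $\eta_0=\eta_{n_a}=0$.

Multiplying the equations of any chain $b$ by $\lambda_i$ gives $\eta_iz_{b,l}=\eta_{i+1}z_{b,l+1}$. The $(n_a+1)\times(n_b+1)$ array $(\eta_iz_{b,l})$ is therefore Toeplitz, and its first and last rows vanish. Since $n_a\le n_b+1$, every diagonal meets one of these two rows, so the array is zero.

It follows that $\eta_i\pi=0$, and hence $\eta_i=0$, for all $i$. Then $\lambda_i[D_0\ \ D_1]=[\eta_i\ \ -\eta_{i+1}]=0$, so $\lambda_i=0$. This proves the claim.

For each $\mathcal D$, the matrices $\pi$ thus form a set of dimension at most $\rho(N+r)-\rho N=r\rho$. The subspaces $\mathcal D$ form a variety of dimension $\tau(\rho-1)$. Counting the pairs $(\pi,\mathcal D)$ in two ways gives

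$$\dim\mathcal H_\rho+\tau(\rho-1)+\tau(\rho-N-1)\le\tau(\rho-1)+r\rho ,$$

as required.

*Step 3: isotropic matrices $U$.* Fix $\Omega\in\mathcal H_\rho$ and put $k=\lceil\rho/2\rceil$. Suppose that $U$ has rank $m$ and $U^T\Omega U=0$. The columns of $\pi U$ span an isotropic subspace of $\mathbb C^\rho$, of some dimension $t\le\min(m,\rho/2)$.

Since $N+r=m+j$, we have $t\ge m-\dim\ker\pi=\rho-j$. Hence $k\le\rho-t\le j$.

The $\rho\times m$ matrices of rank $t$ with isotropic column space form a set of dimension $t(\rho-t)-\tau(t)+tm$. Its codimension is

$$(m-t)(\rho-t)+\tau(t)\ \ge\ (m-t)k+\tau(t)\ \ge\ \sigma_k(m).$$

The last inequality follows by summing $(m-i)_+\le(m-t)+(t-i)_+$ over $0\le i<k$. The map $U\mapsto\pi U$ is linear and onto. Thus the set of such $U$ is empty unless $k\le j$, and it has codimension at least $\sigma_k(m)$.

*Step 4: $\nu\sigma_k(m)\ge\delta(2k)$ for $0\le k\le j$.* Put $\phi(k)=\nu\sigma_k(m)-\delta(2k)$, so that $\phi(0)=0$. Splitting the sum $\delta(2j)$ after $j$ terms gives

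$$\delta(2j)=rj+\sigma_j(m)-\sigma_j(\mu).$$

Hence (16) says exactly that $\phi(j)\ge0$.

For $k<j$,

$$\phi(k+1)-\phi(k)=\nu(m-k)_+-\min\{r,(m+j-2k)_+\}-\min\{r,(m+j-2k-1)_+\},$$

and $m+j-2k-1\ge m-k$. If $k\le\mu$, this increment equals $\nu(m-k)-2r$, which decreases with $k$. If $k\ge\mu$, it is at most $(\nu-2)(m-k)_+\le0$. Once an increment is nonpositive, all later ones are nonpositive too. Therefore $\phi(k)\ge\min\{\phi(0),\phi(j)\}\ge0$.

*Step 5: conclusion.* Fix $\rho$. Consider all $(\Omega,U_1,\dots,U_\nu)$ satisfying (19), with $\Omega\in\mathcal H_\rho$ and each $U_h$ of rank $m$. By Steps 2–4, this set is empty or has dimension at most

$$\nu m(N+r)+\delta(\rho)-\nu\sigma_k(m)\le\nu m(N+r).$$

Since $\Omega$ can be rescaled, its projection to $(U_1,\dots,U_\nu)$ has strictly smaller dimension. So (18) is onto for generic complex $U_h$, and hence for generic real $U_h$.

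For generic $U_h$, column operations bring the last $r$ rows to $[I_r\ \ 0]$ without changing the range of (18). Write $U_1=\begin{bmatrix}L_0&B_0\\I&0\end{bmatrix}$, and apply the congruence with $\begin{bmatrix}I&-L_0\\0&I\end{bmatrix}$ to (18). This removes $L_0$, fixes $E_0$, and replaces $A_0$ by $A_0-L_0C_0$, which preserves observability.

Let $B_1$ be the upper block of the resulting $U_2$, or zero if $\nu=1$. The first block column of (18) is then (17). ∎

The first theorem shows that the restriction to commuting observables in [1] is exactly what removable noise requires.

**Theorem 1.** Fix a plant and $G\in\mathcal G$, under Assumption 1. The following are equivalent.

(i) A commutative estimator exists.

(ii) There is a filter $dz=A_cz\,dt+B_c\,dy_m$, $\hat f=C_cz$, of any finite order and with $A_c$ Hurwitz, that has two properties when $u=0$. First, $\langle\hat f(t)\rangle\to f$ for every constant fault and every initial plant mean. Second, the infimum over admissible $W$ of the limiting variance of $\hat f$ is zero.

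(iii) For some $Q\in\mathcal G$, there are polynomial matrices $v,\ell$ with $r$ rows that satisfy (14) and $v(0)B_f=I_r$.

In (iii), the pair $(G,Q)$ is evading.

*Proof:* That (i) implies (ii) follows from (10) and Lemma 1(a).

Assume (ii). Put $F=C_c(sI-A_c)^{-1}B_c$ and $v=FGC(sI-A)^{-1}$. With $z(0)=0$, the Laplace transform of $\langle\hat f\rangle$ is $v(s)\big(\langle x(0)\rangle+B_ff/s\big)$. Hence $v$ is stable and $v(0)B_f=I$.

The transfer matrix from the noise is $vB+FG$, which is stable and strictly proper. If $n(t)$ is its impulse response, the limiting variance is $\int_0^\infty\operatorname{Tr}(nWn^T)\,dt$. Every admissible $W$ dominates some $Q^TQ$, and $\mathcal G$ is compact. The infimum can therefore be zero only if $(vB+FG)Q^T=0$ for some $Q\in\mathcal G$. Multiplying $(v,F)$ by a common denominator that equals $1$ at $s=0$ gives (iii).

Assume (iii). Since $v$ has rank $r$, so does $\ell$. Also $\ell G\Gamma Q^T=0$, so $(G,Q)$ is evading.

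Let the rows of $V$ be a basis of $\mathcal S$. Let the rows of $L_2$ be a basis of $\{\lambda\in\mathbb R^{1\times m}:\lambda GC\in\mathcal S\}$. Lemma 2 then provides a reduced model (11).

For an element of $\mathcal N$, write $v_i=a_iV$. The recursion $v_{i-1}=v_iA+\ell_iGC$ gives $(a_iL_1+\ell_i)GC\in\mathcal S$. Hence $a_iL_1+\ell_i=b_iL_2$ for some $b_i$, and

$$a_{i-1}=a_iA_o+b_iC_o,\qquad a_{-1}=0 .$$

By descending induction, each $a_i$ lies in the row space of the observability matrix of $(C_o,A_o)$. These rows span the whole space, so the pair is observable.

The augmented pair in (12) can thus fail the Hautus test only at $s=0$. Suppose that $A_oz+VB_f\varphi=0$ and $C_oz=0$. Using the matrices $a_0,b_0$ of the $r$ rows in (iii), we obtain

$$\varphi=a_0VB_f\varphi=-a_0A_oz=b_0C_oz=0 .$$

Then $z=0$ by observability. So the augmented pair is observable, and some $\Lambda$ makes $A_e$ Hurwitz. This proves (i). ∎

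**Theorem 2.** Let Assumption 1 hold and let $\nu\in\{1,2\}$.

(a) If (16) fails, almost every plant is obstructed.

(b) If (16) holds, a nonempty open set of plants is resolvable.

(c) If $m\ge N+r$, almost every plant is resolvable.

(d) If $m<N+r$ and $\nu=1$, a nonempty open set of plants is obstructed.

In (b) and (c), inputs of the form (6) give the error bound $O(\epsilon^{2/5})$.

*Proof:* By Theorem 1 and Lemma 3, a plant with no allowed evading pair is obstructed. By Lemma 1, a plant with a minimum-phase reduced model for an allowed $G$ is resolvable at the stated rate.

(a) Here $j\ge1$. Let $\Delta$ be the dimension of the space of pairs $(R,C)$. Consider the complex variety of tuples $(R,C,\mathcal K,\mathcal T,\mathcal L)$ as in Lemma 4, where $\mathcal K=\ker G$ is a Lagrangian subspace of $\mathbb C^{2m}$, fixed if $\nu=1$.

The triples $(\mathcal K,\mathcal T,\mathcal L)$ depend on $(\nu-1)\tau(m)+\tau(N)+j\mu$ parameters. For a fixed triple, $C\mathcal T\subset\mathcal K$ imposes $mj$ independent linear conditions on $C$. Given such a $C$, equation (5) turns $A\mathcal T\subset\mathcal L$ into the vanishing of the form $R_G$ on $\mathcal L\times\mathcal T$. These are $\tau(N)-\tau(\mu)$ independent affine conditions on $R$. The variety therefore has dimension

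$$\Delta+(\nu-1)\tau(m)+\tau(\mu)-rj .$$

In any tuple, we may replace $\mathcal L$ by any Lagrangian subspace containing $\mathcal T+A\mathcal T$. These form a family of dimension at least $\tau(N-2j)=\tau(\mu-j)$. If $\nu=2$, we may independently replace $\mathcal K$ by any Lagrangian subspace containing $C\mathcal T$, which gives at least $\tau(m-j)$ more dimensions.

The projection to $(R,C)$ thus has dimension at most

$$\Delta+\sigma_j(\mu)+(\nu-1)\sigma_j(m)-rj<\Delta .$$

It lies in the zero set of a nonzero polynomial, so its real points have measure zero. By Lemma 4, it contains every $(R,C)$ that has an allowed evading pair.

(b) If $j=0$, apply (c). Otherwise take the matrices of Lemma 5. For $\nu=1$, an orthogonal symplectic change of field coordinates lets us assume that the prescribed matrix is $[I\ \ 0]$.

Let $C_a$ and $C_b$ be the upper and lower halves of $C$, and put $R_0=R+\frac12(C_a^TC_b+C_b^TC_a)$. We may use $(R_0,C,B_f)$ as plant coordinates. Let the unknowns $Z,X,P,Y$ be as in Lemma 5, and set

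$$G=[I\ \ Y],\qquad G'=[0\ \ I],\qquad V=[I\ \ -Z],\qquad \Xi=GC\begin{bmatrix}Z\\I\end{bmatrix}=\begin{bmatrix}\Xi_1\\\Xi_2\end{bmatrix},$$

where $\Xi_1$ has $r$ rows. Then $V\Theta=[Z\ \ I]$, $V\Theta V^T=0$ and $R_G=R_0+C_b^TYC_b$. Consider the equations

$$[Z\ \ I]\,R_G\begin{bmatrix}Z\\I\end{bmatrix}+\Xi_2^TX\Xi_2=0,\qquad\Xi_1+P\Xi_2=0.\tag{20}$$

Given a solution, put

$$L_1=-[0\ \ \Xi_2^TX]-V\Theta C_b^T,\qquad L_2=[I_r\ \ P].\tag{21}$$

By (5) and (20), both $VA-L_1GC$ and $L_2GC$ vanish on $\ker V=\operatorname{im}\begin{bmatrix}Z\\I\end{bmatrix}$. They therefore equal $A_oV$ and $C_oV$, where $A_o$ and $C_o$ are their first $N$ columns. This is a reduced model.

Now take the base plant

$$R_0=\begin{bmatrix}0&A_0^T\\A_0&0\end{bmatrix},\qquad C_a=\begin{bmatrix}C_0&0\\0&B_0^T\end{bmatrix},\qquad C_b=[0\ \ B_1^T].$$

For this plant, zero solves (20) and gives $(A_o,C_o)=(A_0,C_0)$. The derivative of (20) with respect to the unknowns at zero is exactly (17), which is onto. By the implicit function theorem, every nearby real plant has a real solution that depends continuously on the plant.

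It remains to choose $B_f$. Use coordinates for $x_o$ in which $C_0=[I\ \ 0]$. The blocks $(A_{12},A_{22})$ of $A_0$ form an observable pair, so $A_{22}-FA_{12}$ is Hurwitz for some $F$. Choose $B_f$ with $VB_f=\begin{bmatrix}I\\F\end{bmatrix}$ in these coordinates. Then $C_0VB_f=I$, and the zeros are the eigenvalues of $A_{22}-FA_{12}$. The base model is thus minimum phase. This property is open, so it holds for all nearby $(R,C,B_f)$.

(c) For almost every $C$, we have $\dim\mathcal M=\min(m,2N)\ge N+r$. The space $\{v\in\mathcal M:vA\in\mathcal M\}$ then has dimension at least $2\dim\mathcal M-2N\ge2r$. It contains an isotropic subspace of dimension $r$. Let the rows of $V$ be a basis of that subspace.

Equation (11) holds with $A_o=0$ and $C_o=I_r$. For almost every $B_f$, the matrix $VB_f$ is invertible and the model has no zeros. The plants with a minimum-phase model form a semialgebraic, hence measurable, set. Fubini's theorem completes the argument.

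(d) Choose $R>0$. Choose $C$ so that $GCx$ lists the first $m$ of the variables $q_1,\dots,q_N,p_1,\dots,p_N$. Then $\dim\mathcal M=m$, and $\omega$ has rank $2(m-N)_+<2r$ on $\mathcal M$.

Suppose that some $(G,Q)$ is evading. By Lemma 2, $\mathcal S\cap\mathcal M$ is isotropic of dimension at least $r$. It must therefore contain a nonzero $v\in\mathcal M^\perp$. This $v$ is orthogonal to $\mathcal S+\mathcal M$, which contains $vA$. Since $GC\Theta v^T=0$, equation (5) gives

$$0=\omega(vA,v)=-(v\Theta)R(v\Theta)^T<0,$$

a contradiction.

Finally, (13) is a closed condition on the plant and $Q$ jointly, and $\mathcal G$ is compact. Hence all nearby plants also have no evading pair for this $G$. ∎

**Corollary 1.** If $m\ge3r-1$, condition (16) is equivalent to (1). If $m<3r-1$ and $\nu=1$, it is equivalent to $N\le3m-5r+1$. For fixed $r$, the least $m$ for which an open set of plants is resolvable is $\sqrt{2rN/\nu}+O(1)$ as $N\to\infty$.

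*Proof:* Since $\tau(m)=\tau(\mu)+r\mu+\tau(r)$, inequality (1) is equivalent to $rj\le\tau(\mu)+(\nu-1)\tau(m)$. Thus (16) always implies (1). The two coincide if $\nu=1$ and $j\ge\mu$, or if $\nu=2$ and $j\ge m$.

In the remaining cases with $m\ge3r-1$, both hold. Indeed, for $a=\mu$ or $a=m$, and $j\le a$,

$$\sigma_j(a)=\tfrac12j(2a-j+1)\ge\tfrac12j(a+1)\ge rj .$$

Now let $m<3r-1$ and $\nu=1$. The inequality $N\le3m-5r+1$ means $N-\mu\le2\mu-2r+1$. For $j=0$, both it and (16) hold, because $r\le N\le\mu$. For $1\le j\le\mu$, the formula for $\sigma_j(\mu)$ shows that they agree. For $j>\mu$, both fail, because $\mu<2r-1$.

The asymptotic statement follows by solving (1) for $m$. ∎

For example, take one fault and $N=100$ modes. An open set of resolvable plants first appears at 14 prescribed detectors, or at 10 freely chosen ones. With prescribed detectors, resolvable and obstructed open sets coexist for $14\le m\le100$. Almost every plant is resolvable for $m\ge101$.

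*Remark 1.* Unbounded squeezing is necessary for $\gamma\to0$. A fixed admissible $W$ dominates a positive multiple of $I_{2m}$, and $G\Gamma$ has rank $m>\mu$. The proof of Lemma 3, with $Q$ replaced by a small multiple of $I_{2m}$, then gives a positive floor for every plant.

## V. Estimator-Based Fault-Tolerant Controller Synthesis

### A. Procedure for controller design

The proofs give the following procedure for the plants in Theorem 2(b) and (c).

1. Find a minimum-phase reduced model. For $m\ge N+r$, use the linear-algebraic construction in part (c). Otherwise solve (20) and use (21).
2. Choose $\kappa$, form $\Lambda$ as in Lemma 1(b), and compute $A_e$ and $L$ from (12).
3. Squeeze the commuting quadratures $B_ew$, using (6) with $\epsilon=\kappa^{-5}$. The error bound is then $\gamma=O(\kappa^{-2})$.
4. If $B_f=-B_uK_f$ for some $K_f$, apply $u=K_f\hat f$.

In Step 4, suppose that $A$ is Hurwitz. Let $x^0$ solve (7) with $u=f=0$, driven by the same fields and initial operators. Then $x-x^0=\int_0^te^{A(t-s)}B_fe_f(s)\,ds$, so

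$$\limsup_{t\to\infty}\ \langle\|x-x^0\|^2\rangle\le\gamma\Big(\int_0^\infty\|e^{At}B_f\|\,dt\Big)^2 .$$

All plant observables, including the unestimated ones, thus follow their fault-free evolution to any desired accuracy. That evolution is itself driven by the squeezed fields, including their antisqueezed quadratures.

### B. An illustrative example

Take $N=m=2$ and $r=\nu=1$, for which (16) is an equality. For $\lambda_1,\lambda_2>0$, let

$$R=\mathrm{diag}(\lambda_1,-\lambda_2,1,-1),\quad C=\begin{bmatrix}I_2&0\\0&0\end{bmatrix},\quad G=[I_2\ \ 0],\quad B_f=[1\ \ 0\ \ 1\ \ 0]^T .$$

The detectors read the positions of two oscillators of opposite mass. This is the arrangement of [10], and the compensation of unequal frequencies below is a form of the virtual rigidity used in [11].

The commuting observables $x_o=[q_1+q_2,\ p_1-p_2]^T$ give the reduced model

$$A_o=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C_o=[1\ \ 0],\quad L_1=\begin{bmatrix}0&0\\-\lambda_1&-\lambda_2\end{bmatrix},\quad L_2=[1\ \ 1].$$

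Here $C_oVB_f=1$, and the only zero is $-1$. The gain $\Lambda=[1+2\kappa,\ 2\kappa,\ \kappa^2]^T$ gives $\det(sI-A_e)=(s+1)(s+\kappa)^2$. The error is driven only by the quadratures

$$w_1+w_2\qquad\text{and}\qquad\lambda_1w_1+\lambda_2w_2-w_3+w_4 .$$

These commute, so both can be squeezed.

The construction persists under every small change of $(R,C,B_f)$. The form $R$ remains indefinite on the plane $\ker GC$, so it has a null vector $t$ near $[0\ \ 0\ \ 1\ \ 1]^T$ in that plane. The Lagrangian subspace $\ker V=\operatorname{span}\{t,At\}$ then gives a nearby minimum-phase model.

If both masses are positive, the proof of Theorem 2(d) shows that the plant is obstructed for these detectors. With three oscillators and two prescribed detectors, almost every plant is obstructed.

## VI. Conclusion

For losslessly monitored linear quantum plants with frequency-independent Gaussian inputs, we have shown that commutative fault estimators exist exactly when squeezing can remove the noise of a stable, asymptotically unbiased linear fault filter. For $r\le\min(m,N)$, condition (16) separates a positive error floor for almost all plants from arbitrarily accurate estimation on an open set.

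The results do not cover optical losses, time-varying detectors or frequency-dependent squeezing [17]. A filter cavity or coherent controller would have to be counted as part of the plant. For freely chosen detectors, we have not determined the least $m$ at which almost every plant is resolvable; Theorem 2 shows that it is at most $N+r$.
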